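# Global maximization of the time-of-flight PET likelihood by MLACF: consistent data, and high-count data from generic positive images

Claude

*Autonomous unpublished manuscript*

## Abstract

The MLACF algorithm estimates the activity and the attenuation factors from time-of-flight PET emission data. Defrise, Rezaei and Nuyts proved that it increases the likelihood and that its limit points are stationary on their support. They left open whether the iterates converge, and whether they maximize this non-concave likelihood. We study the unmodified algorithm for an arbitrary system matrix, without scatter or random background. For consistent data we prove convergence to a global maximizer from every positive initial image, with a likelihood gap $O(n^{-2})$ after $n$ iterations. This exponent is sharp. For almost every positive activity image, convergence to a global maximizer from every positive initial image persists for all sufficiently small noise, and is geometric. An example shows that "almost every" cannot be replaced by "every". For identifiable images, which may have cold voxels, global maximization holds at a noise level that depends on the initial image. For arbitrary data the normalized iterates converge, though not necessarily to a maximizer.

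## 1. Introduction

Quantitative positron emission tomography (PET) requires a correction for photon attenuation. The correction is usually derived from a CT or MR image, which may be unavailable or misaligned with the emission data. Time-of-flight (TOF) measurement offers an alternative. In the continuous model, the emission data determine the attenuation factors, up to a common constant, on the lines of response (LORs) that contain activity [2].

The MLACF algorithm [3] uses this information by increasing the Poisson likelihood with respect to the activity and the attenuation factors. Defrise, Rezaei and Nuyts [1] analysed it for data without background and obtained two results.

- The likelihood is non-decreasing, the normalized increments tend to zero, and at a limit point the gradient vanishes on the positive voxels [1, Proposition 4].
- For consistent data, every local maximum is global [1, Proposition 2].

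These results do not imply convergence to a maximizer, even for noise-free data. Voxels can tend to zero, and so can the entire projection along an LOR with counts. The attenuation factors then degenerate and the reduced likelihood is undefined at the limit. The simulations in [1] nevertheless suggested that the initial image has no influence on the result unless the noise is very high.

Later work includes an algorithm with simultaneous updates [4] and a method with total variation constraints [5]. The closest theoretical study is that of Hu and Chen [6], who analyse a constrained model and an alternating algorithm for it. Their uniqueness and stability theorems assume that the matrix of each single LOR has rank equal to the number of voxels. General convergence theorems based on the Łojasiewicz inequality [9] have recently been extended to multiplicative updates with boundary limits [10, 11]. For non-concave problems they give stationarity rather than global optimality. We know of no earlier proof that MLACF reaches a global maximum from an arbitrary positive initial image.

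This paper gives such a proof for consistent data, and for slightly noisy data from generic positive images. We first show that the ratios of the attenuation factors cannot oscillate. We then adapt the Kullback–Leibler argument used for ML-EM [7, 8] to weights that vary with the iteration. For noisy data, the comparison image in this argument also varies with the iteration. Section 2 states the results and section 3 shows their limits. The main proofs are in the appendix.

## 2. The MLACF algorithm

### 2.1. The reduced log-likelihood and the iteration

We follow the notation of [1]. There are $N$ LORs $i$, at most $T$ time bins $t$ per LOR, and $M$ voxels $j$. The system matrix is $c_{ijt}\ge0$ and the projections of an image $\lambda$ are $p_{it}(\lambda)=\sum_jc_{ijt}\lambda_j$. The data $y_{it}\ge0$ have expectation $a_ip_{it}$ and need not be integers. For $c$, $p$ and $y$, an omitted index $t$ denotes summation over $t$. We assume $Y=\sum_iy_i>0$.

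We discard the LORs with $y_i=0$. As in [1], we set to zero and discard the inactive voxels, for which $c_{ijt}y_{it}=0$ for all $(i,t)$. Bins to which no voxel contributes are assumed to have no counts and are also discarded. No other condition is placed on the system matrix.

An image $\lambda\ge0$ is *admissible* if $p_i(\lambda)>0$ for all $i$. The optimal attenuation factors for such an image are $a_i(\lambda)=y_i/p_i(\lambda)$. Put $q_{it}=p_{it}/p_i$ and $f_{it}=y_{it}/y_i$, and write $q_i,f_i$ for these probability vectors. The reduced log-likelihood and the misfit are

$$\tilde L(y,\lambda)=\sum_{i,t}y_{it}\log q_{it}(\lambda),\qquad E(y,\lambda)=\sum_iy_i\,\mathrm{KL}(f_i\,|\,q_i(\lambda)),\tag{1}$$

where KL is the Kullback–Leibler divergence. Their sum does not depend on $\lambda$. We often omit the argument $y$.

A *global maximizer* is an admissible image that maximizes $\tilde L$. Together with $a(\lambda)$ it maximizes the joint Poisson likelihood, and a rescaling enforces $a_i\le1$ [1, Lemma 1].

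Starting from $\lambda^0>0$, the MLACF iteration is

$$\lambda_j^{n+1}=\lambda_j^nR_j(\lambda^n),\qquad R_j=\frac{v_j}{d_j},\qquad v_j=\sum_{i,t}\frac{y_{it}c_{ijt}}{p_{it}},\qquad d_j=\sum_ia_ic_{ij}.\tag{2}$$

Terms with $y_{it}=0$ are omitted in (1) and (2). A superscript $n$ denotes evaluation at $\lambda^n$. All iterates are positive, and the normalized iterates of [1] are $\lambda^n/\|\lambda^n\|$. Direct calculation gives

$$\nabla_j\tilde L=d_j(R_j-1),\qquad \sum_j\lambda_jd_j=\sum_j\lambda_jv_j=Y.\tag{3}$$

In particular $\lambda\cdot\nabla\tilde L(\lambda)=0$. A *Kuhn–Tucker point* is an admissible image with finite $\tilde L$ such that

$$\nabla_j\tilde L\le0,\qquad \lambda_j\nabla_j\tilde L=0,\qquad j=1,\dots,M.\tag{4}$$

### 2.2. A comparison identity

The following identity extends equation (19) of [1] to inconsistent data.

**Lemma 1.** Let $\lambda,\mu$ be admissible, with $\tilde L(\lambda)$ finite. Then

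$$\mu\cdot\nabla\tilde L(\lambda)=\sum_ia_i(\lambda)p_i(\mu)\,\chi_i,\qquad \chi_i=\sum_{t:\,y_{it}>0}\frac{f_{it}\,q_{it}(\mu)}{q_{it}(\lambda)}-1.\tag{5}$$

If $q(\mu)=f$, then $\chi_i\ge\mathrm{KL}(f_i\,|\,q_i(\lambda))$. If $\lambda>0$, then

$$\chi_i=\sum_t\frac{(f_{it}-q_{it}(\lambda))\,(q_{it}(\mu)-q_{it}(\lambda))}{q_{it}(\lambda)}.\tag{6}$$

*Proof.* Equation (5) is $\sum_j\mu_j(v_j-d_j)$, written LOR by LOR. The inequality follows from $x-1\ge\log x$. To obtain (6), expand the product and use that the three probability vectors sum to one. □

### 2.3. Regular and identifiable images

For a set $I$ of LORs and an array $g=(g_{it})$, define the linear map

$$B_I(g)\mu=\big(p_{it}(\mu)-g_{it}\,p_i(\mu)\big)_{i\in I,\;t},\qquad \mu\in\mathbb R^M.\tag{7}$$

We write $B$ when $I$ contains all LORs. Up to positive row factors, $B_I(q(\lambda))$ is the Jacobian of $q_I=(q_i)_{i\in I}$ at $\lambda$.

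- A positive image $\lambda^\dagger$ is *regular* if, for every $I$, the rank of $B_I(q(\lambda))$ attains its maximum over $\lambda>0$ at $\lambda^\dagger$.
- An admissible image $\lambda^\dagger$ is *identifiable* if $\ker B(q(\lambda^\dagger))=\mathbb R\lambda^\dagger$.

For every system matrix, almost every positive image is regular. Indeed, choose for each $I$ a largest minor that is not identically zero. These minors are rational functions of $\lambda$, so the non-regular images lie in the zero set of a non-zero polynomial. A regular image need not be identifiable.

### 2.4. Convergence to a global maximum

We call $y$ *$\delta$-close* to $\bar y$ if $|y_{it}-\bar y_{it}|\le\delta\bar y_{it}$ for all bins, where $0<\delta<1$. Both data sets then have the same zeros. The next proposition is the main result.

**Proposition 2.** Let $\bar y_{it}=a_i^\dagger p_{it}(\lambda^\dagger)$, with $\lambda^\dagger\ge0$ and $a^\dagger>0$.

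**(a)** Let $y=\bar y$. For every $\lambda^0>0$, the iterates (2) converge to a global maximizer $\lambda^*$, and
$$\tilde L(\lambda^*)-\tilde L(\lambda^n)=O(n^{-2}).$$
The support of $\lambda^*$ contains that of every global maximizer. If $\lambda^\dagger>0$, the iterates converge geometrically.

**(b)** Let $\lambda^\dagger$ be regular. There is a $\delta>0$ such that, for all data $\delta$-close to $\bar y$ and every $\lambda^0>0$, the iterates converge geometrically to a positive global maximizer of $\tilde L(y,\cdot)$.

**(c)** Let $\lambda^\dagger$ be identifiable and let $\mathcal K$ be a compact set of positive images. There is a $\delta>0$ such that, for all data $\delta$-close to $\bar y$, a global maximizer exists and is unique up to scale, and the iterates converge to a global maximizer for every $\lambda^0\in\mathcal K$.

We add three comments.

- In each case the limit is admissible, so the attenuation factors converge to finite positive values.
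- In (b), $\delta$ does not depend on $\lambda^0$. The constants in the convergence rates may depend on it.
- Let the $y_{it}$ be independent Poisson variables with means $\nu\bar y_{it}$. Scaling the data changes neither the iterates nor the maximizers. By the Chernoff bound, the conclusions of (b) and (c) therefore hold, under their respective assumptions, with probability at least $1-2\sum_{\bar y_{it}>0}\exp(-\nu\delta^2\bar y_{it}/3)$.

### 2.5. Arbitrary data

Proposition 2 rests on a description of the iterates that holds for all data. A sequence has *bounded variation* (BV) if its increments are absolutely summable. Write $\log_k$ for the $k$-fold iterated logarithm.

**Proposition 3.** For any data and any $\lambda^0>0$, there are an integer $0\le r\le N$, non-zero vectors $\omega_1,\dots,\omega_r\in\mathbb R^N$ and a BV sequence $\xi^n$ such that, for large $n$,

$$\log p_i^n=\sum_{k=1}^r\omega_{k,i}\log_kn+\xi_i^n.\tag{8}$$

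In addition:

- The sequence $\sum_iy_i\log p_i^n$ is bounded.
- The sequences $q_{it}^n$ and $R_j^n$ are BV, and $\lim R_j^n\le1$.
- The normalized iterates converge. If $r=0$, then $\lambda^n$ converges to a Kuhn–Tucker point.

## 3. Examples

### 3.1. Rate of convergence

Take one LOR with projections $(\lambda_1+\lambda_2,\ \lambda_1)$ and the consistent data $(1,1)$. For $x_n=\lambda_2^n/\lambda_1^n$, iteration (2) gives $1/x_{n+1}=1/x_n+1/2$. The likelihood gap is

$$\log\frac{(2+x_n)^2}{4(1+x_n)}\sim\frac1{n^2}.$$

The exponent in Proposition 2(a) is therefore optimal.

### 3.2. Failure at arbitrarily small noise

Consider four voxels and three LORs with projections

$$(\lambda_4,\ \lambda_1),\qquad(\lambda_2+\lambda_4,\ \lambda_2+\lambda_1),\qquad(\lambda_3+3\lambda_1,\ \lambda_3+\lambda_2,\ \lambda_3).\tag{9}$$

Take $\lambda^\dagger=(1,1,1,1)$ and $a_i^\dagger=1$, so that $\bar y=(1,1;\,2,2;\,4,2,1)$. This image is identifiable. For a vector $\mu$ in the kernel, the first LOR gives $\mu_4=\mu_1$ and the third gives $\mu_1=\mu_2=\mu_3$.

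**Proposition 4.** For the system (9), let $y$ be sufficiently close to $\bar y$, with $y_{11}>y_{12}$ and $y_{21}\le y_{22}$. There is a non-empty open set of positive initial images for which $\tilde L(y,\lambda^n)\le\tilde L(y,\lambda^\dagger)-1/2$ for all $n$.

*Proof.* Use the coordinates $\alpha=\lambda_4/\lambda_1$, $\beta=\lambda_1/\lambda_2$ and $\zeta=\lambda_2/\lambda_3$. The function $\tilde L$ extends smoothly to $\beta,\zeta\ge0$. Put $\alpha_0=y_{11}/y_{12}>1$ and consider the three LORs near $P=(\alpha_0,0,0)$.

The first term of $\tilde L$ is maximal only at $\alpha=\alpha_0$. The second is a strictly decreasing function of $(1+\alpha\beta)/(1+\beta)\ge1$, and so is maximal only at $\beta=0$. The third is

$$y_{31}\log(1+3\beta\zeta)+y_{32}\log(1+\zeta)-y_3\log(3+3\beta\zeta+\zeta).$$

It is constant on $\zeta=0$. Its $\zeta$-derivative at $P$ is $y_{32}-y_3/3<0$. Hence $P$ is a strict local maximum.

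Take a small ball around $P$ in the region $\beta,\zeta\ge0$. Start from any positive image inside it whose likelihood exceeds the maximum on the bounding sphere. The surrogate of [1, section 2.4] is a concave minorant of $\tilde L$, touches it at $\lambda^n$, and is maximal at $\lambda^{n+1}$. Thus $\tilde L\ge\tilde L(\lambda^n)$ on the segment from $\lambda^n$ to $\lambda^{n+1}$. The iterates cannot cross the sphere, and so $\tilde L(\lambda^n)\le\tilde L(P)$.

Finally, as $y\to\bar y$,
$$\tilde L(y,\lambda^\dagger)-\tilde L(y,P)\to4\log\tfrac{12}7+2\log\tfrac67+\log\tfrac37>\tfrac12.\qquad\square$$

For Poisson data, the two inequalities on $y$ hold with probability tending to $1/4$ as the count level increases. Regularity therefore cannot be dropped from Proposition 2(b), and $\delta$ cannot be made independent of $\mathcal K$ in Proposition 2(c).

## 4. Conclusion

For consistent data without background, MLACF converges to a global maximizer for every system matrix and every positive initial image. The same holds at sufficiently small noise for almost every positive activity image. This supports the behaviour observed numerically in [1].

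We have not estimated the tolerated noise level for a clinical scanner, and the value produced by the proof can be very small. At low counts we prove convergence of the normalized iterates but make no claim of optimality. Data with scatter or random background are not covered.

## 5. Appendix: proofs of Propositions 2 and 3

The letters $C$ and $c$ without indices denote positive constants that may change from line to line. On $\mathbb R^N$ we use $\langle u,u'\rangle=\sum_iy_iu_iu_i'$ and the associated norm $|u|$.

### 5.1. The gain in one iteration

Choose $K\ge1$ with $\log K\ge-\tilde L(\lambda^0)/y_{it}$ whenever $y_{it}>0$. Let $\Omega$ be the set of positive images with $q_{it}\ge1/K$ on those bins. Every term of $\tilde L$ is non-positive, so $\Omega$ contains all positive images with $\tilde L\ge\tilde L(\lambda^0)$. The formula

$$R_j=\sum_{i,t}\frac{a_ic_{ijt}}{d_j}\,\frac{f_{it}}{q_{it}}\tag{10}$$

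expresses $R_j$ as an average, and gives $0<R_j\le K$ on $\Omega$. Define

$$\theta_i=\log p_i,\qquad \pi_{ij}=\frac{c_{ij}\lambda_j}{p_i},\qquad b_i=\sum_j\pi_{ij}(R_j-1),\qquad H^2=\frac1{2K}\sum_{i,j}y_i\pi_{ij}(R_j-1-b_i)^2,\tag{11}$$

with $H\ge0$. We have $\sum_j\pi_{ij}=1$ and $\sum_iy_i\pi_{ij}=\lambda_jd_j$. One iteration multiplies $p_i$ by $1+b_i$.

**Lemma 5.** Let $\Delta$ be the increase of $\tilde L$ in one iteration from $\lambda\in\Omega$. Then

$$\Delta\ \ge\ \sum_iy_ib_i\log(1+b_i)+H^2\ \ge\ \frac1{2K}\sum_j\lambda_jd_j(R_j-1)^2.\tag{12}$$

The differential of $\tilde L$ satisfies

$$\mathrm d\tilde L=\langle b,\mathrm d\theta\rangle+2\sum_{i,j}y_i(R_j-1-b_i)\sqrt{\pi_{ij}}\;\mathrm d\sqrt{\pi_{ij}}.\tag{13}$$

*Proof.* Jensen's inequality in each bin, with weights $c_{ijt}\lambda_j/p_{it}$, gives

$$\Delta\ge\sum_j\lambda_jv_j\log R_j-\sum_iy_i\log(1+b_i)=\sum_iy_i\Big(\sum_j\pi_{ij}R_j\log R_j-\log(1+b_i)\Big).$$

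The second derivative of $x\log x$ is at least $1/K$ on $(0,K]$. Expanding about the mean $1+b_i$ gives the first inequality in (12). The second follows from $b_i\log(1+b_i)\ge b_i^2/K$ and $\sum_j\lambda_jd_j(R_j-1)^2=|b|^2+2KH^2$.

By (3), $\mathrm d\tilde L=\sum_{i,j}y_i\pi_{ij}(R_j-1)\,\mathrm d\log\lambda_j$. For $c_{ij}>0$, substitute $\mathrm d\log\lambda_j=\mathrm d\theta_i+\mathrm d\log\pi_{ij}$. Equation (13) follows because $\sum_j\mathrm d\pi_{ij}=0$. □

In particular the iterates stay in $\Omega$, and $\tilde L(\lambda^n)$ increases to a limit $L_\infty\le0$.

### 5.2. Definable curves

"Definable" refers to the structure $\mathbb R_{\rm an}^{\mathbb R}$, which is o-minimal and polynomially bounded [16]. We use only the following facts [16, 17].

- Semialgebraic sets, real powers on $(0,\infty)$, and the restriction of $\log$ to a compact subinterval of $(0,\infty)$ are definable. Definability is preserved by finite Boolean operations, projections, composition and infima.
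- From a definable family of non-empty sets one can choose a point that depends definably on the parameter.
- A definable function $g(s)$ is $C^1$ for large $s$. Either it is eventually zero, or $g(s)/s^\kappa$ has a finite non-zero limit for some real $\kappa$, and then $sg'(s)/g(s)\to\kappa$.

A *curve* is a definable map $s\mapsto x(s)$, defined for large $s$. Put $D=s\,\mathrm d/\mathrm ds$. Along a curve, a definable function $g$ satisfies $Dg=O(|g|)$, and $Dg\to0$ if $g$ is bounded. If $g>0$, then $D\log g$ has a finite limit, which is negative when $g\to0$.

The second part of the next lemma is in the spirit of the theory of logarithmic limit sets [18].

**Lemma 6.** Let $g_1,\dots,g_k$ be definable functions on a definable set $X$, and let $x_n\in X$.

(i) If all $g_l(x_n)\to0$, then all $g_l$ tend to zero along some curve in $X$.

(ii) If all $g_l>0$, $s_n\to\infty$ and $\log g_l(x_n)/\log s_n\to\kappa_l$, then $g_l\asymp s^{\kappa_l}$ for all $l$ along some curve in $X$.

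*Proof.* For (i), choose $x(s)$ with $\max_l|g_l|\le1/s$. For (ii), the function
$$m(s)=\inf_{x\in X}\max_l\max\{g_l(x)s^{-\kappa_l},\ s^{\kappa_l}/g_l(x)\}\ge1$$
is definable, and $m(s_n)=s_n^{o(1)}$. Its growth exponent is therefore zero, so it is bounded. Choose $x(s)$ at which the maximum is at most $2m(s)$. □

### 5.3. Descent in logarithmic coordinates

Consider sequences $\tau_n\ge1$, $\theta_n\in\mathbb R^N$ and $F_n,H_n\ge0$, defined for large $n$. Assume that $\tau_n\to\infty$ and $0<h_n:=\tau_{n+1}-\tau_n\le1$. Put $u_n=(\theta_{n+1}-\theta_n)/h_n$ and $G=(|u|^2+H^2)^{1/2}$. We call these sequences a *tame descent* if two conditions hold.

**(T1)** $F_n\to0$ and $F_n-F_{n+1}\ge h_nG_n^2$.

**(T2)** The sequences are the values, at points $x_n$ of a definable set $X$, of functions $\tau\ge1$, $\theta$, $F\ge0$, $u$ and $H\ge0$. The functions $\tau,F,u,H$ and the exponentials of the components of $\theta$ are definable. For some $\epsilon>0$, along every curve in $X$,

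$$DF+\langle u,D\theta\rangle=o(H)+O\big((F+1/\tau)^\epsilon(G+F+1/\tau)\big).\tag{14}$$

The constants in (14) may depend on the curve. Note that $D\theta$ converges along every curve.

The next lemma removes the leading term of $\theta_n$. The use of an auxiliary monotone function comes from the work on the gradient conjecture [12]; see [13] for trajectories at infinity. Our function is modelled on the energy in similarity variables of [14]. Expansions in iterated logarithms occur in [15] for convex exponential-type losses.

**Lemma 7.** For a tame descent, $\theta_n/\log\tau_n$ converges to a vector $\omega$.

- If $\omega=0$, then $\sum h_nG_n<\infty$.
- If $\omega\ne0$, put
$$\tau_n'=\log\tau_n,\qquad \theta_n'=\theta_n-\omega\tau_n',\qquad h_n'=\tau'_{n+1}-\tau'_n,\qquad H_n'=H_nh_n/h_n'.$$
Then $\langle\omega,\theta_n'\rangle$ is bounded, and these sequences form a tame descent for a suitable $F_n'$.

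*Proof. Step 1: preliminary bounds.* We claim that $F_n\le C(G_n+1/\tau_n)$. Otherwise Lemma 6(i) gives a curve on which $F>0$, $F\to0$ and $G+1/\tau=o(F)$. Then (14) gives $DF=o(F)$, whereas $D\log F$ has a negative limit.

Let $n_k$ be the first index with $\tau_n\ge2^k$, and put $A_k=2^kF_{n_k}$. The steps $h_n$ in the block $n_k\le n<n_{k+1}$ sum to $2^k+O(1)$. By Cauchy–Schwarz and (T1),

$$\sum_{n_k\le n<n_{k+1}}h_nG_n\le\sqrt{2A_k}.\tag{15}$$

Sum the claim over this block with weights $h_n$. Since $F_n$ is non-increasing, we obtain $A_{k+1}\le C(\sqrt{A_k}+1)$, so $A_k$ is bounded. It follows that, for any fixed $\sigma>0$,

$$\tau_nF_n\le C,\qquad|\theta_n|\le C\log\tau_n,\qquad z_n:=\sum_{l\ge n}h_l\tau_l^{-\sigma}(G_l+1/\tau_l)\le C\tau_n^{-\sigma}.\tag{16}$$

*Step 2: a relation between $F$ and $u$.* Let $\omega$ be a cluster point of $\theta_n/\log\tau_n$ of least norm. Put $\psi_n=\theta_n/\log\tau_n-\omega$. We claim that there is a $\sigma\in(0,\min(\epsilon,1)]$ such that

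$$|F_n-\langle\omega,u_n\rangle|\le\tau_n^{-\sigma}(G_n+1/\tau_n)\tag{17}$$

for all large $n$ with $|\psi_n|\le\sigma$.

The ratio $Q=|F-\langle\omega,u\rangle|/(G+1/\tau)$ is bounded along the sequence. If the claim fails, there is a subsequence on which $\psi_n\to0$ and $Q_n=\tau_n^{o(1)}$.

On this subsequence $F_n=\tau_n^{-1+o(1)}$. The upper bound is in (16). If $\omega=0$, the lower bound follows from $F\ge Q/\tau$. If $\omega\neq0$, suppose that $F_n\le\tau_n^{-1-\gamma}$ infinitely often on the subsequence, for some $\gamma>0$. Let $l$ be the first index with $\tau_l\ge\tau_n^{1+\gamma}$. By (T1), $|\theta_l-\theta_n|^2\le\tau_lF_n\le2$. Then $\omega/(1+\gamma)$ is a cluster point, contrary to the choice of $\omega$.

Lemma 6(ii), applied on the subset where $F,Q>0$, now gives a curve with
$$\tau\asymp s,\qquad F\asymp1/s,\qquad Q\asymp1,\qquad\theta=\omega\log s+O(1).$$
On it $DF=-F+o(1/\tau)$ and $D\theta\to\omega$. Equation (14) then gives $Q\to0$, a contradiction. This proves (17).

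*Step 3: convergence to $\omega$.* Define the primed sequences as in the statement, whether or not $\omega=0$. Put $m_n=h_n/h_n'\in[\tau_n,\tau_{n+1}]$, so that $u_n'=m_nu_n-\omega$ and $H_n'=m_nH_n$. Let

$$W_n=\tau_nF_n+\langle\omega,\theta_n'\rangle+z_n.$$

By (T1), $\tau_nF_n-\tau_{n+1}F_{n+1}\ge h_n'm_n^2G_n^2-h_nF_n$. Also
$$m_n^2G_n^2-\langle\omega,u_n'\rangle=(G_n')^2+m_n\langle\omega,u_n\rangle.$$
Hence, whenever (17) holds,

$$W_n-W_{n+1}\ \ge\ h_n'(G_n')^2+h_n\big(\langle\omega,u_n\rangle-F_n\big)+z_n-z_{n+1}\ \ge\ h_n'(G_n')^2.\tag{18}$$

Suppose that $\limsup|\psi_n|>\rho$ for some $\rho\in(0,\sigma]$. Let $k\to\infty$ along indices with $\psi_k\to0$, and let $n$ be the first index after $k$ with $|\psi_n|>\rho$. Inequality (18) holds from $k$ to $n-1$, so
$$|\theta_n'-\theta_k'|^2\le\tau_n'(W_k-W_n).$$
Both $\theta_k'$ and $W_k$ are $o(\tau_k')$, and $W_n\ge\langle\omega,\theta_n'\rangle$. Division by $(\tau_n')^2$ gives
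$$|\psi_n|^2\le-\langle\omega,\psi_n\rangle+o(1).$$
The minimality of $|\omega|$ gives $|\omega+\psi_n|^2\ge|\omega|^2-o(1)$, that is, $-\langle\omega,\psi_n\rangle\le|\psi_n|^2/2+o(1)$. Together these inequalities contradict $|\psi_n|>\rho$. Thus $\psi_n\to0$, and (17) and (18) hold for all large $n$.

*Step 4: the case $\omega=0$.* Summing (17) over a block gives $A_{k+1}\le C2^{-k\sigma}$. By (15), $\sum h_nG_n<\infty$.

*Step 5: the case $\omega\ne0$.* Let $X_1$ be the definable set of tuples $(x,m,z,\tau')$ such that $x\in X$ satisfies (17) and
$$\tau F\le C,\qquad\tau\le m\le\tau+1,\qquad0\le z\le C\tau^{-\sigma},\qquad1\le\tau'\le\tau^{\sigma/2}.$$
Here $\tau'$ is an independent coordinate, because the unrestricted logarithm is not definable. The set contains $(x_n,m_n,z_n,\tau_n')$ for large $n$. On it define
$$\theta'=\theta-\omega\log\tau,\qquad u'=mu-\omega,\qquad H'=mH,\qquad W=\tau F+\langle\omega,\theta'\rangle+z.$$
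The exponentials of the components of $\theta'$ are definable, and so is $\exp\langle\omega,\theta'\rangle$. We have $\tau G\le G'+|\omega|$. Along any curve in $X_1$, (14) and (17) give

$$\begin{aligned}DW+\langle u',D\theta'\rangle&=\tau(F-\langle\omega,u\rangle)D\log\tau+(m-\tau)\langle u,D\theta'\rangle+Dz+\tau\big(DF+\langle u,D\theta\rangle\big)\\&=o(H')+O\big(\tau^{-\sigma}(G'+1)\big).\end{aligned}\tag{19}$$

Suppose that $W_n\to-\infty$. Since $W_n=o(\tau_n')$, (18) implies $\liminf G_n'=0$. Lemma 6(i) gives a curve in $X_1$ on which $G'$, $1/\tau$ and $\exp\langle\omega,\theta'\rangle$ tend to zero. On this curve $DW\to0$ by (19). But $D(\tau F+z)\to0$ by boundedness, and $D\langle\omega,\theta'\rangle$ has a negative limit. This is a contradiction.

Therefore $W_n$ decreases to a finite limit $W_\infty$, and $|\langle\omega,\theta_n'\rangle|\le C$. On the part of $X_1$ where this bound holds, $W$ is definable. Restrict further to $W\ge W_\infty$ and put $F'=W-W_\infty$. Then (18) gives (T1). Since $\tau^{-\sigma}\le(\tau')^{-2}$, (19) gives (T2) with $\epsilon=1$. □

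### 5.4. Proof of Proposition 3

*MLACF defines a tame descent.* Take $\tau_n=n$, $\theta_n=\theta(\lambda^n)$ and $H_n=H(\lambda^n)$ from (11). Then $u_n=\log(1+b^n)$ componentwise. By (12), $b^n\to0$. Hence, for large $n$,
$$\langle b^n,u_n\rangle\ge|u_n|^2-C_0|u_n|^3\ge|u_n|^2/2$$
with a fixed constant $C_0$. Put $J=L_\infty-\tilde L$ and $z_n=C_0\sum_{l\ge n}|u_l|^3$. By (12),
$$\sum_{l\ge n}|u_l|^2\le2J(\lambda^n),\qquad z_n\le CJ(\lambda^n)^{3/2},$$
and $F_n=J(\lambda^n)+z_n$ satisfies (T1).

Let $X$ consist of the triples $(\lambda,\tau,z)$ with
$$\lambda\in\Omega,\qquad\tau\ge1,\qquad\max_i|b_i|\le\tfrac12,\qquad|u|^2\le2J,\qquad0\le z\le CJ^{3/2},$$
where $u=\log(1+b)$. Put $F=J+z$. The logarithms in $\tilde L$ and $u$ have arguments in compact subintervals of $(0,\infty)$, so the definability requirements hold.

Along a curve, $D\sqrt{\pi_{ij}}\to0$ by boundedness. Thus (13) gives $D\tilde L=\langle b,D\theta\rangle+o(H)$. Moreover $b-u=O(|u|^2)=O(F^{1/2}G)$ and $Dz=O(F^{3/2})$. This proves (T2) with $\epsilon=1/2$.

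*The expansion.* Apply Lemma 7 repeatedly. Suppose it has produced non-zero vectors $\omega_1,\dots,\omega_l$. For $k<l$, the remainder after $k$ applications is
$$\sum_{k<k'\le l}\omega_{k'}\log_{k'}n+o(\log_ln),$$
and its scalar product with $\omega_k$ is bounded. The vectors are therefore pairwise orthogonal. After $r\le N$ applications the next vector must be zero.

The products $h_nH_n$ do not change from one application to the next. The first alternative of Lemma 7 thus gives both (8) and $\sum_nH(\lambda^n)<\infty$.

By (3), $\sum_iy_ib_i=0$. The increments of $\sum_iy_i\log p_i^n$ are therefore $O(|u_n|^2)$, which is summable. Next,
$$\pi_{ij}^{n+1}-\pi_{ij}^n=\pi_{ij}^n\,\frac{R_j^n-1-b_i^n}{1+b_i^n}=O(H(\lambda^n)).$$
Hence $\pi^n$ is BV, and so is $q^n$, which is a linear function of $\pi^n$.

*Ordering the LORs.* Call a positive sequence *quasi-decreasing* if $w_{n+1}\le(1+\gamma_n)w_n$ with summable $\gamma_n\ge0$. Such a sequence is bounded and has summable positive increments, so it is BV. Sums and products of quasi-decreasing sequences are quasi-decreasing. So is every positive BV sequence with a positive limit.

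Order the LORs lexicographically by $(\omega_{1,i},\dots,\omega_{r,i})$, allowing ties. A combination of iterated logarithms with a negative leading coefficient is eventually decreasing. Therefore (8) shows that

$$p_i^n/p_{i'}^n\ \text{ is quasi-decreasing whenever }i\preceq i'.\tag{20}$$

Fix $j$ and take a least LOR $i'$ among those with $c_{i'j}>0$. Multiply the numerator and denominator of each weight $a_i^nc_{ijt}/d_j^n$ in (10) by $p_{i'}^n$. By (20) both become BV, and the denominator is at least $y_{i'}c_{i'j}$. Thus $R_j^n$ is BV.

Since $b^n\to0$, we have $d_j^{n+1}/d_j^n\to1$. A limit of $R_j^n$ above one would then contradict $\lambda_j^nd_j^n\le Y$.

Finally let $i_1$ be a greatest LOR. If $c_{ij}>0$, then
$$\lambda_j^n/p_{i_1}^n=(\pi_{ij}^n/c_{ij})\,(p_i^n/p_{i_1}^n)$$
converges. The limiting vector has projection one along $i_1$, so it is non-zero and the normalized iterates converge.

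If $r=0$, all $p_i^n$ have finite positive limits. Then $\lambda^n$ converges to an admissible $\lambda^*$, with $q_{it}(\lambda^*)\ge1/K$ wherever $y_{it}>0$. We have $R_j(\lambda^*)\le1$ and $\lambda_j^*=\lambda_j^*R_j(\lambda^*)$, which gives (4). □

### 5.5. Boundedness of the attenuation factors

The next lemma excludes $r\ge1$. The comparison image is allowed to move, as required for noisy data.

**Lemma 8.** Let $\mu^n\ge0$ be a BV sequence with an admissible limit. Suppose that the $\mu^n$ and their limit have the same support $S$, and that $\mu^n\cdot\nabla\tilde L(\lambda^n)\ge0$ for all large $n$. Then $r=0$, and $\lambda^*=\lim\lambda^n$ is positive on $S$.

*Proof.* Let $i_0$ be a least LOR. By (20), $p_{i_0}^n\le Cp_i^n$ for all $i$. Since $\sum_iy_i\log p_i^n$ is bounded, $p_{i_0}^n$ is bounded above. The sequences $\tilde d_j^n=p_{i_0}^nd_j^n$ are quasi-decreasing, and $\tilde d_j^{n+1}/\tilde d_j^n\to1$. The hypothesis reads

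$$\sum_{j\in S}\mu_j^n\tilde d_j^n(R_j^n-1)\ge0.\tag{21}$$

Each term has a non-positive limit, so all these limits are zero. The set $S_1=\{j\in S:R_j^n\to1\}$ therefore contains every $j\in S$ with $\lim\tilde d_j^n>0$. There is such a voxel $j_0$: admissibility gives $j_0\in S$ with $c_{i_0j_0}>0$, and then $\tilde d_{j_0}^n\ge y_{i_0}c_{i_0j_0}$.

The terms of (21) outside $S_1$ are eventually negative and can be dropped. For $j\in S_1$ define
$$w_j^n=\mu_j^n\,\tilde d_j^n\,\frac{R_j^n-1}{\log R_j^n}.$$
The function $(R-1)/\log R$, with value one at $R=1$, is smooth there, and $R_j^n$ is BV. Hence $w_j^n$ is quasi-decreasing and $w_j^n\le C\tilde d_j^n$. By (21), $\sum_{j\in S_1}w_j^n\log R_j^n\ge0$.

By (3), $\lambda_j^n\tilde d_j^n\le Yp_{i_0}^n$. For a sufficiently large constant $C_0$ we therefore have

$$\ell_j^n:=C_0-\log(\lambda_j^n\tilde d_j^n)\ \ge\ C_0-\log(Yp_{i_0}^n)\ \ge\ 0.\tag{22}$$

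Since $\ell_j^{n+1}-\ell_j^n=-\log R_j^n-\log(\tilde d_j^{n+1}/\tilde d_j^n)$, for large $n$
$$\sum_{j\in S_1}w_j^n(\ell_j^{n+1}-\ell_j^n)\le C\sum_{j\in S_1}|\tilde d_j^{n+1}-\tilde d_j^n|=:\varepsilon_n,$$
and $\varepsilon_n$ is summable. Put $\Gamma_n=\sum_{j\in S_1}w_j^n\ell_j^n$. Because the $\ell_j^n$ are non-negative,
$$\Gamma_{n+1}\le(1+\gamma_n)(\Gamma_n+\varepsilon_n)$$
with summable $\gamma_n$. Thus $\Gamma_n$ is bounded.

The weight $w_{j_0}^n$ has a positive limit, so $\ell_{j_0}^n$ is bounded. By (22), $p_{i_0}^n$ is bounded away from zero, and hence so is every $p_i^n$. The bound on $\sum_iy_i\log p_i^n$ then shows that all $\log p_i^n$ are bounded. Therefore $r=0$.

Now every $\tilde d_j^n$ has a positive limit. Hence $S_1=S$ and all $\ell_j^n$ are bounded, which gives $\lambda_j^*>0$ on $S$. □

### 5.6. Proof of Proposition 2

Write $q^\dagger=q(\lambda^\dagger)$. We use Pinsker's inequality in the form $\|q(\lambda)-f\|_\infty\le C\sqrt{E(y,\lambda)}$, with $C$ uniform for $y$ near $\bar y$.

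**Part (a).** The global maximizers are exactly the admissible $\mu$ with $q(\mu)=f$. By Lemma 1, any of them can serve as a constant sequence in Lemma 8. Hence $\lambda^n$ converges to a Kuhn–Tucker point $\lambda^*$, whose support $S$ contains the support of every maximizer. By (4) and Lemma 1,
$$0\ge\lambda^\dagger\cdot\nabla\tilde L(\lambda^*)\ge\sum_ia_i(\lambda^*)\,p_i(\lambda^\dagger)\,\mathrm{KL}(f_i\,|\,q_i(\lambda^*)).$$
Thus $q(\lambda^*)=f$, and $\lambda^*$ is a global maximizer.

Let $E_n=E(\lambda^n)$, which is the likelihood gap. Hoffman's bound [19] states that every $\lambda\ge0$ lies within $C\|B(f)\lambda\|$ of the cone $\{\mu\ge0:B(f)\mu=0\}$. With Pinsker's inequality, it gives a point $\mu$ of this cone with $\|\mu-\lambda^n\|\le C\sqrt{E_n}$.

For large $n$, this $\mu$ is close to $\lambda^*$ and hence admissible. It is then a maximizer, so it vanishes outside $S$. In particular $\lambda_j^n\le C\sqrt{E_n}$ outside $S$. Lemma 1, Cauchy–Schwarz and (12) give

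$$cE_n^2\le\big((\mu-\lambda^n)\cdot\nabla\tilde L(\lambda^n)\big)^2\le C\,(E_n-E_{n+1})\sum_j\frac{(\mu_j-\lambda_j^n)^2}{\lambda_j^n}.$$

In the last sum, the voxels in $S$ contribute $O(E_n)$ and the others contribute $O(\sqrt{E_n})$. Hence $E_n-E_{n+1}\ge cE_n^{3/2}$. As long as $E_n>0$, the quantity $E_n^{-1/2}$ increases by at least $c/2$ per iteration. This gives $E_n=O(n^{-2})$.

If $\lambda^\dagger>0$, then $S$ contains all voxels and $E_n-E_{n+1}\ge cE_n$. By (12), $\|\lambda^{n+1}-\lambda^n\|^2\le CE_n$, so the iterates converge geometrically.

**Part (b).** Here $\kappa:=\min q_{it}^\dagger>0$.

*Step 1: comparison images.* For each $I$ let $V_I=(\ker B_I(q^\dagger))^\perp$. If $g_I$ is near $q_I^\dagger$, then $B_I(g)$ is injective on $V_I$. The function $\|B_I(g)\mu\|^2$ then has a unique minimizer $\mu_I(g)$ on $\lambda^\dagger+V_I$. It depends smoothly on $g_I$, and $\mu_I(q^\dagger)=\lambda^\dagger$. For empty $I$ it equals $\lambda^\dagger$.

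Choose $\rho_0>0$ and $C_1\ge1$, common to all $I$, such that for $\|g_I-q_I^\dagger\|_\infty\le\rho_0$ these properties hold and

$$\mu_I(g)>0,\qquad\|q(\mu_I(g))-q^\dagger\|_\infty\le C_1\|g_I-q_I^\dagger\|_\infty.\tag{23}$$

Suppose in addition that $g=q(\lambda)$ for a positive image $\lambda$, which may be far from $\lambda^\dagger$. Regularity gives $\operatorname{rank}B_I(g)\le\dim V_I$. Hence $B_I(g)V_I$ is the whole range of $B_I(g)$, and the minimum is zero. This means that

$$q_I\big(\mu_I(q(\lambda))\big)=q_I(\lambda).\tag{24}$$

*Step 2: the limit nearly fits every LOR.* For $\delta\le1/2$ we have $\|f-q^\dagger\|_\infty\le4\delta$. Put
$$\Lambda=2C_1+(1+32TC_1^2/\kappa)^{1/2},$$
and take $\delta$ so small that $8C_1\Lambda^N\delta\le\min(\rho_0,\kappa/2)$. These choices do not involve $\lambda^0$.

Let $q^*=\lim q^n$. One of the $N+1$ disjoint intervals $(4\delta\Lambda^k,4\delta\Lambda^{k+1}]$, $0\le k\le N$, contains none of the $N$ numbers $\|q_i^*-q_i^\dagger\|_\infty$. Call it $(\rho,\Lambda\rho]$, and let $I=\{i:\|q_i^*-q_i^\dagger\|_\infty\le\rho\}$. For large $n$,
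$$\|q_i^n-q_i^\dagger\|_\infty\le2\rho\quad(i\in I),\qquad\|q_i^n-q_i^\dagger\|_\infty>\Lambda\rho\quad(i\notin I).$$

Set $\mu^n=\mu_I(q^n)$. This sequence is BV and has a positive limit. Apply Lemma 1 to $\lambda^n$ and $\mu^n$. For $i\in I$, (24) gives $\chi_i=0$.

Let $i\notin I$. By (23), both $f$ and $q(\mu^n)$ lie within $\beta=2C_1\rho\le\kappa/2$ of $q^\dagger$. There are two kinds of terms in (6).

- If $|q_{it}^n-q_{it}^\dagger|\ge\beta$, the two factors in the numerator have the same sign. The term is at least $(|q_{it}^n-q_{it}^\dagger|-\beta)^2$.
- Otherwise $q_{it}^n\ge\kappa/2$, and the term is at least $-8\beta^2/\kappa$.

At least one bin deviates by more than $\Lambda\rho$. Hence $\chi_i\ge(\Lambda\rho-\beta)^2-8T\beta^2/\kappa=\rho^2$, and

$$\mu^n\cdot\nabla\tilde L(\lambda^n)\ge\rho^2\sum_{i\notin I}a_i^n\,p_i(\mu^n)\ge0.\tag{25}$$

Lemma 8 now gives $\lambda^n\to\lambda^*>0$, and (4) gives $\nabla\tilde L(\lambda^*)=0$. Passing to the limit in (25) shows that $I$ contains every LOR. Thus, for every initial image,

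$$\|q(\lambda^*)-q^\dagger\|_\infty\le4\Lambda^N\delta.\tag{26}$$

*Step 3: global optimality.* Let $I$ be the set of all LORs, $V=V_I$ and $\Phi=\mu_I\circ q$. By (24), $q\circ\Phi=q$ and $\tilde L\circ\Phi=\tilde L$ on the positive images with $\|q-q^\dagger\|_\infty\le\rho_0$.

Since $\sum_tq_{it}=1$, the Hessian of $\tilde L(\bar y,\cdot)$ at $\lambda^\dagger$ is the quadratic form

$$x\mapsto-\sum_{i,t}\bar y_i\,\frac{(\nabla q_{it}(\lambda^\dagger)\cdot x)^2}{q_{it}^\dagger}.\tag{27}$$

It is negative definite on $V$. There is therefore a relatively open ball $U\subset\lambda^\dagger+V$ of positive images, centred at $\lambda^\dagger$, on which $\tilde L(y,\cdot)$ is strongly concave for all $y$ near $\bar y$. For small $\delta$, (26) gives $\Phi(\lambda^*)\in U$.

The Jacobian of $q$ at $\lambda^*$ has rank $\dim V$. Since $q\circ\Phi=q$, the differential of $\Phi$ at $\lambda^*$ maps onto $V$. It follows that $\Phi(\lambda^*)$ is a critical point of $\tilde L$ on $U$, and hence the maximizer on $U$. In particular $\tilde L(\lambda^*)\ge\tilde L(\lambda^\dagger)$.

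Let $\lambda>0$ satisfy $\tilde L(\lambda)\ge\tilde L(\lambda^\dagger)$. Then $E(y,\lambda)\le E(y,\lambda^\dagger)$, which tends to zero with $\delta$. For small $\delta$, Pinsker's inequality places $\Phi(\lambda)$ in $U$ for all such $\lambda$. Hence $\tilde L(\lambda)\le\tilde L(\lambda^*)$. Thus $\lambda^*$ maximizes $\tilde L$ over the positive images, and by continuity over the admissible images.

For large $n$, strong concavity on $U$, surjectivity of $\mathrm d\Phi$ and (12) give
$$\tilde L(\lambda^*)-\tilde L(\lambda^n)\le C\|\nabla\tilde L(\lambda^n)\|^2\le C\big(\tilde L(\lambda^{n+1})-\tilde L(\lambda^n)\big).$$
Geometric convergence follows as in part (a).

**Part (c).** Scale all images, including $\lambda^\dagger$, to lie in the simplex $\sum_j\lambda_j=1$. Let $S_0$ be the set of voxels that contribute to a retained bin with $\bar y_{it}=0$. For $j\in S_0$ we have $\lambda_j^\dagger=0$ and
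$$\nabla_j\tilde L(\bar y,\lambda^\dagger)=-\sum_{(i,t):\,\bar y_{it}=0}a_i^\dagger c_{ijt}<0.$$
For $y$ close to $\bar y$, every Kuhn–Tucker point near $\lambda^\dagger$ therefore lies in the face $\lambda_{S_0}=0$.

On this face, (27) holds with the sum restricted to $\bar y_{it}>0$. It is negative definite on the tangent space of the face, by identifiability. Hence $\lambda^\dagger$ has a compact convex neighbourhood $U$ in the simplex, consisting of admissible images, on which $\tilde L(y,\cdot)$ is smooth and has at most one Kuhn–Tucker point, for all $y$ close to $\bar y$.

Every admissible $\lambda$ in the simplex satisfies
$$\|B(q^\dagger)\lambda\|\le C\|q(\lambda)-q^\dagger\|_\infty\le C\big(\sqrt{E(y,\lambda)}+\delta\big).$$
On the simplex, the left side vanishes only at $\lambda^\dagger$. By compactness there is an $\eta>0$ such that, for small $\delta$, $E(y,\lambda)\le\eta$ implies $\lambda\in U$. Also $E(y,\lambda^\dagger)<\eta$ for small $\delta$. A global maximizer therefore exists. It is the only Kuhn–Tucker point in $U$, and it is unique in the simplex.

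For the data $\bar y$, part (a) shows that $E(\bar y,\lambda^n)$ decreases to zero for each initial image. By Dini's theorem, it is at most $\eta/2$ at some fixed iteration $n_1$, for all $\lambda^0\in\mathcal K$. That iterate depends continuously on $(y,\lambda^0)$. For small $\delta$, the iteration with data $y$ thus satisfies $E(y,\lambda^{n_1})\le\eta$ on $\mathcal K$.

By monotonicity, all later scaled iterates lie in $U$. The ratios $p_i^n/p_{i'}^n$ are then bounded. Together with the bound on $\sum_iy_i\log p_i^n$, this gives $r=0$. By Proposition 3 the iterates converge to a Kuhn–Tucker point. After scaling it lies in $U$, so it is the global maximizer. □
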